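# A SIMPLER CONVERGENCE PROOF FOR PARAMETER-FREE SMOOTH REGRET MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret Matching (RM) variants are standard tools for computing a Nash equilibrium (NE). Meng et al. (2026) introduced a variant with no step size, Monotone Increasing Smooth Predictive Regret Matching$^+$ (MI-SPRM$^+$), and proved that it converges at rate $O(1/T)$ in two-player zero-sum games. Their proof bounds a weighted regret against a comparator that moves whenever the decision space changes. We give a shorter proof, which only has to show that the regret vector stored by the algorithm stays bounded. This suffices because projection onto the decision space never decreases a coordinate. The proof is self-contained and gives an explicit constant. It also yields constant regret for each player, and the $O(1/T)$ rate for uniform, linear and quadratic averaging.

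## 1 INTRODUCTION

An NE is a strategy profile from which no player gains by deviating alone. In a two-player zero-sum game, one can approximate an NE by letting two regret minimizers play each other and averaging their strategies. The usual choices in practice are RM (Hart and Mas-Colell, 2000), RM$^+$ (Tammelin, 2014) and Predictive RM$^+$ (Farina et al., 2021). They need no tuning, but their guaranteed rate is $O(1/\sqrt T)$.

Farina et al. (2023) reached $O(1/T)$ with Smooth Predictive RM$^+$ (SPRM$^+$). It keeps the 1-norm of each player's regret vector above a fixed floor and uses a step size suited to the game. MI-SPRM$^+$ (Meng et al., 2026) drops the step size and instead raises the floor $R^t$ whenever the prediction error is large. The main theorem of Meng et al. says that the average of the strategies, weighted by $R^t$, converges at rate $O(1/T)$.

In their proof, the floor and the averaging weight are tied together. To produce the weight $R^t$, iteration $t$ is compared with the point $R^t x$, where $x$ is an arbitrary strategy profile. The potential function therefore changes with the floor, and its drift has to be estimated.

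We separate the two roles of $R^t$. The decision space is closed under increasing a coordinate, so the stored regret vector dominates the true regret, as it does in plain RM$^+$. This handles all nondecreasing weights at once and leaves one task: to show that the stored vector is bounded. That task involves no weights, and a single fixed reference point settles it.

## 2 RELATED WORK

**Analyses of smooth RM$^+$ variants.** To our knowledge, Appendix A of Meng et al. (2026) contains the only previous proof of the theorem. We keep their observation that the floor stops rising once it is large. It rests on the stability of normalization away from the origin (Farina et al., 2023). Like them, we use the standard one-step estimate for optimistic gradient methods (Popov, 1980; Rakhlin and Sridharan, 2013). We derive both in full. Our boundedness argument is closest to that of Cai et al. (2025), who control smooth RM$^+$ variants with a fixed floor and a small step size through the distance to a scaled NE. We use a scaled average of the played strategies instead. This is a form of the familiar fact that social regret is nonnegative in zero-sum games (see, e.g., Anagnostides et al., 2022).

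**Bounding regret by the stored regret vector.** Tammelin et al. (2015) showed that the vector stored by RM$^+$ dominates the true regret, and used this to justify linear averaging. Our reduction is their argument, applied to the changing decision spaces of MI-SPRM$^+$. Domination also underlies recent $O(1/T)$ results for other parameter-free RM variants (Zhang et al., 2025; Sullins and Kash, 2026; Nguyen et al., 2026). In particular, Sullins and Kash proceed by bounding the norms of the regret vectors. Those works study different update rules and do not cover MI-SPRM$^+$. Increasing averaging weights for first-order methods were studied by Gao et al. (2021).

## 3 PRELIMINARIES

**Two-player zero-sum normal-form games (NFGs).** Player $i\in\{0,1\}$ has a finite action set $\mathcal A_i$ and chooses a strategy $x_i$ in the simplex $\mathcal X_i$ over $\mathcal A_i$. A profile is $x=[x_0;x_1]\in\mathcal X=\mathcal X_0\times\mathcal X_1$. The expected utilities $u_i(x)=u_i(x_i,x_{1-i})$ are bilinear and satisfy $u_0(x)+u_1(x)=0$. Let $n=|\mathcal A_0|+|\mathcal A_1|$, and let

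$$M=\max_{i}\ \max_{a,a'\in\mathcal A_i,\ b\in\mathcal A_{1-i}}|u_i(a,b)-u_i(a',b)|.$$

The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are coordinatewise.

**Instantaneous regret and duality gap.** Let $\ell_i^x=-\nabla_{x_i}u_i(x)$. The instantaneous regret is $F(x)=[F_0(x);F_1(x)]$, where $F_i(x)=\langle \ell_i^x,x_i\rangle\mathbf 1-\ell_i^x$. The duality gap is

$$dg(x)=\max_{y\in\mathcal X}\sum_i\langle \ell_i^x,x_i-y_i\rangle=\max_{y\in\mathcal X}\langle F(x),y\rangle,$$

and $x$ is a $\delta$-approximate NE if $dg(x)\le\delta$.

We need three elementary properties of $F$. First, by definition,

$$\langle F_i(x),x_i\rangle=0. \tag{1}$$

Second, the zero-sum property gives $\langle F(x),y\rangle=u_0(y_0,x_1)+u_1(y_1,x_0)$ for $x,y\in\mathcal X$, and this is linear in $x$. So every convex combination $\sum_t\lambda_t x^t$ of profiles satisfies

$$\Big\langle F\Big(\sum_t\lambda_t x^t\Big),y\Big\rangle=\sum_t\lambda_t\langle F(x^t),y\rangle\qquad\text{for all }y\in\mathcal X. \tag{2}$$

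Third, each coordinate $u_i(a,x_{1-i})-u_i(x)$ of $F(x)$ has the form $x_0^\top Bx_1$, with all entries of $B$ in $[-M,M]$. Changing one player's strategy at a time gives

$$\|F(x)\|_\infty\le M,\qquad \|F(x)-F(y)\|_\infty\le M\|x-y\|_1. \tag{3}$$

**Projection.** Let $\Pi_K$ be the Euclidean projection onto a nonempty closed convex set $K$, and let $p=\Pi_K(v+g)$. The optimality condition $\langle v+g-p,z-p\rangle\le0$ can be written as

$$2\langle g,z-p\rangle\le 2\langle p-v,z-p\rangle=\|z-v\|^2-\|z-p\|^2-\|p-v\|^2\qquad\text{for all }z\in K. \tag{4}$$

**MI-SPRM$^+$ (Meng et al., 2026).** Start with $R^1=1$, and let $\theta^0=\hat\theta^1=x^0$ be the uniform profile. Write $F^t=F(x^t)$. At iteration $t\ge1$ the decision space is

$$K^t=\{[\theta_0;\theta_1]\ge\mathbf 0:\ \|\theta_0\|_1\ge R^t,\ \|\theta_1\|_1\ge R^t\},$$

which is closed and convex. The updates are

$$\theta^t=\Pi_{K^t}(\hat\theta^t+F^{t-1}),\qquad x_i^t=\frac{\theta_i^t}{\|\theta_i^t\|_1},\qquad \hat\theta^{t+1}=\Pi_{K^t}(\hat\theta^t+F^t). \tag{5}$$

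The algorithm sets $R^{t+1}=R^t+1$ if

$$\|F^t-F^{t-1}\|^2>\tfrac14\|\hat\theta^t-\theta^{t-1}\|^2+\tfrac14\|\hat\theta^t-\theta^t\|^2, \tag{6}$$

and $R^{t+1}=R^t$ otherwise. This is Algorithm 1 of Meng et al., with its quadratic proximal steps written as projections.

## 4 OUR ANALYSIS

The proof shows that the floor never exceeds $\rho$ and that no coordinate of the stored vector $\hat\theta^t$ exceeds $C$, where

$$\rho=1+6nM,\qquad C=3\rho\sqrt{1+M}.$$

This gives Theorem 4.1 of Meng et al. (2026) in the following stronger form.

**Theorem 4.1.** *[Proved in Section A.] Suppose both players of a two-player zero-sum NFG run MI-SPRM$^+$. For every $T\ge1$ and all weights $0<w_1\le\dots\le w_T$,*

$$dg\left(\frac{\sum_{t=1}^T w_t x^t}{\sum_{t=1}^T w_t}\right)\le\frac{2C\,w_T}{\sum_{t=1}^T w_t}.$$

*In particular, the algorithm's output $\bar x^T=\sum_{t=1}^T R^t x^t\big/\sum_{t=1}^T R^t$ satisfies $dg(\bar x^T)\le 2C\rho/T$.*

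**Discussion.** Two parts of the original proof are no longer needed.

1. *The weighted regret analysis.* Meng et al. carry the moving comparator $R^t x$ through the sum and estimate the resulting drift and boundary terms (their Eqs. (13)–(19)). Here the potential has one fixed center and the regret terms sum to exactly zero. The weights enter only in the single line (7).
2. *The chain of smoothness estimates.* Their Lemmas A.3–A.5 and Eqs. (21)–(31) work with squared Euclidean norms and rest on an imported normalization bound. In the 1-norm, Eq. (3) and one identity in Section A.2 replace all of them.

The shorter proof also gives more. Taking $w_t=t^q$ with $q\ge0$ yields a gap of at most $2C(q+1)/T$. Taking $w_t=1$ in (7) shows that each player's own regret is at most $C$.

The constant improves as well. Meng et al. state their bound in terms of $D=\max_i|\mathcal A_i|$, a bound $P$ on the 1-norm of the loss gradient, and its Lipschitz constant $L$. For $P\ge1$, their numerator over $\sum_t R^t$ has order $D^3P^2(L+P)$. Since $n\le2D$ and $M\le P$, ours is $2CR^T=O(D^2P^{5/2})$.

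Our route uses the zero-sum property, through (2), to bound $\hat\theta^t$. It therefore does not reprove their auxiliary bound on weighted social regret in general-sum games (their Lemma A.1), which is not part of the theorem.

## 5 CONCLUSIONS

MI-SPRM$^+$ converges at rate $O(1/T)$ because its stored regret vector is bounded and dominates the true regret. The rising floor is needed only for boundedness. It need not determine the averaging weights, so the linear and quadratic averages used in practice have the same rate under simultaneous updates.

## A PROOF OF THEOREM 4.1

The theorem reduces to the following bound.

**Lemma A.1.** *[Proved in Section A.1.] For every $T\ge1$, $\|\hat\theta^{T+1}\|_\infty\le C$.*

*Proof of Theorem 4.1.* For each standard basis vector $e$, the point $z=\hat\theta^{t+1}+e$ lies in $K^t$. Applying the first inequality of (4) to the second projection in (5), with these points, gives

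$$F^t\le\hat\theta^{t+1}-\hat\theta^t.$$

Put $w_0=0$. Since $\hat\theta^t\ge\mathbf 0$ and $w_t\ge w_{t-1}$, Lemma A.1 yields

$$\sum_{t=1}^T w_tF^t\le\sum_{t=1}^T\big(w_t\hat\theta^{t+1}-w_{t-1}\hat\theta^t\big)=w_T\hat\theta^{T+1}\le Cw_T\mathbf 1. \tag{7}$$

Take the inner product with any $y\in\mathcal X$ and divide by $\sum_t w_t$. Since $y\ge\mathbf 0$ and $\langle\mathbf 1,y\rangle=2$, Eq. (2) gives the first claim. The second is the case $w_t=R^t$, because $R^t$ is nondecreasing and $1\le R^t\le\rho$ by Lemma A.2 below. $\square$

### A.1 PROOF OF LEMMA A.1

We use the following bound on the floor.

**Lemma A.2.** *[Proved in Section A.2.] For every $t\ge1$, $R^t\le\rho$.*

*Proof of Lemma A.1.* Fix $T$, and set $y=\frac1T\sum_{t=1}^T x^t$ and $z=\rho y$. By Lemma A.2, $z$ lies in every $K^t$. By (2) and (1),

$$\sum_{t=1}^T\langle F^t,z\rangle=\rho T\langle F(y),y\rangle=0. \tag{8}$$

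Apply (4) to the second projection in (5) with the point $z$, and to the first with the point $\hat\theta^{t+1}\in K^t$. Adding the two inequalities gives

$$2\langle F^t,z-\theta^t\rangle-2\langle F^t-F^{t-1},\hat\theta^{t+1}-\theta^t\rangle\le\|z-\hat\theta^t\|^2-\|z-\hat\theta^{t+1}\|^2-\|\hat\theta^{t+1}-\theta^t\|^2-\|\hat\theta^t-\theta^t\|^2.$$

Here $\langle F^t,\theta^t\rangle=0$ by (1). Bound the second inner product using $2\langle a,b\rangle\le2\|a\|^2+\frac12\|b\|^2$. In terms of

$$\Phi^t=\|z-\hat\theta^t\|^2+\tfrac12\|\hat\theta^t-\theta^{t-1}\|^2,$$

the result is

$$\Phi^{t+1}-\Phi^t+2\langle F^t,z\rangle\le2\|F^t-F^{t-1}\|^2-\tfrac12\|\hat\theta^t-\theta^{t-1}\|^2-\|\hat\theta^t-\theta^t\|^2. \tag{9}$$

If (6) fails, the right side is at most $0$. If (6) holds, it is at most $8nM^2$ by (3), and Lemma A.2 allows at most $\rho-1=6nM$ such iterations. Also, $\hat\theta^1=\theta^0$ is uniform, so

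$$\Phi^1=\sum_i\Big(\rho^2\|y_i\|^2-\frac{2\rho-1}{|\mathcal A_i|}\Big)\le2\rho^2.$$

Summing (9) over $t=1,\dots,T$ and using (8), we obtain

$$\|z-\hat\theta^{T+1}\|^2\le\Phi^{T+1}\le2\rho^2+48n^2M^3\le2\rho^2(1+M).$$

Since $\|z\|_\infty\le\rho$, it follows that $\|\hat\theta^{T+1}\|_\infty\le\rho+\rho\sqrt{2(1+M)}\le C$. $\square$

### A.2 PROOF OF LEMMA A.2

*Proof.* For each player $i$ and each $t\ge1$,

$$\|\theta_i^t\|_1\,(x_i^t-x_i^{t-1})=(\theta_i^t-\theta_i^{t-1})-\big(\|\theta_i^t\|_1-\|\theta_i^{t-1}\|_1\big)\,x_i^{t-1}.$$

Each term on the right has 1-norm at most $\|\theta_i^t-\theta_i^{t-1}\|_1$, and $\|\theta_i^t\|_1\ge R^t$. Hence $R^t\|x^t-x^{t-1}\|_1\le2\|\theta^t-\theta^{t-1}\|_1$, and (3) gives

$$R^t\|F^t-F^{t-1}\|\le2\sqrt n\,M\|\theta^t-\theta^{t-1}\|_1\le2nM\|\theta^t-\theta^{t-1}\|. \tag{10}$$

The right side of (6) is at least $\frac18\|\theta^t-\theta^{t-1}\|^2$. So whenever (6) holds, we have $\|\theta^t-\theta^{t-1}\|<3\|F^t-F^{t-1}\|$. Then $F^t\ne F^{t-1}$, and (10) forces $R^t\le6nM$. The floor starts at $1$ and rises, by $1$, only from values at most $6nM$. It therefore never exceeds $1+6nM=\rho$. $\square$
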